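\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Inf}{Inf}
\DeclareMathOperator{\diag}{diag}

\title{Differentially Private Whitening of Unbounded Gaussian Data\\ with a Singular Public Second Moment}
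\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Public-moment-guided truncation whitens private data in $\R^d$ with a public second-moment matrix, so it needs at least $d$ public records. We ask how far this requirement can be lowered. Given $d-r$ public and $n$ private records from a centered Gaussian with arbitrary covariance, the task is to release, under $(\epsilon,\delta)$-differential privacy, a transformation that leaves a condition number polynomial in $d$. Let $\epsilon$ be constant, $\delta$ a sufficiently small inverse polynomial in $d$, and $r$ a fixed power of $d$. We prove that every algorithm needs $n\ge\max\{r^{3/2}(r/d)^{1/4},\,r^{7/5}\}$, up to logarithmic factors. In particular, $d$ private records can replace at most about $d^{5/7}$ public ones. The natural guess for the true cost is $r^{3/2}$, the cost of the $r$ directions that the public data miss. We prove this lower bound for all linearly equivariant algorithms, and we show that it is false in general. An algorithm based on recursive averaging of Schur complements needs only $r^{3/2}\max\{r/d,r^{-1/8}\}^{\theta}$ private records, up to a logarithmic factor, for a small universal $\theta>0$. Public records are therefore worth polynomially more than the dimensions they span. The exact exponent remains open, and the algorithm is not claimed to be computationally efficient.
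\end{abstract}

\section{Introduction}

Differential privacy (DP; \citealp{dmns}) limits what a released statistic reveals about any one record. Its standard mechanisms truncate the records and add isotropic noise, and they work well when the data are close to isotropic. Many private estimators therefore begin by whitening the data \citep{klsu}. \citet{cbz} proposed Public-moment-guided Truncation (PMT), which takes the whitening matrix from a public sample. They show that $O(d)$ public sub-Gaussian records leave a constant condition number, and they use this to improve private matrix inversion, ridge regression and logistic regression. With fewer than $d$ public records the public matrix is singular, and PMT is undefined. One may hope to complete the matrix with the private data.

Earlier work covers the two ends of this problem. For Gaussians with unknown mean, \citet{bks} obtain a polynomial condition number from $d+1$ public records, and \citet{bbcks} prove that learning under pure DP is impossible with fewer than $d$. Approximate DP needs no public data, since $\tilde O(d^{3/2})$ private records give a constant condition number at constant $\epsilon$ \citep{bhs}. This rate is optimal for estimation to a small constant spectral error \citep{kms,narayanan,ph}. Those lower bounds use well-conditioned hard instances and no public records, so they do not restrict coarse whitening. \citet{glsuz} show that about $d$ private records are needed for any finite Mahalanobis error in mean estimation, and \citet{stu} prove public-private lower bounds for means and regression.

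Between the two ends, suppose that $r$ public records are missing. They can be synthesized from $\tilde O(d\sqrt r)$ private records with the sampler of \citet{zye}. A cheaper plan is to project out the public span and estimate the remaining $r$ directions from $\tilde O(r^{3/2})$ private records. This plan looks optimal, because the projected covariance is arbitrary and the projection sends every public record to zero.

In this paper we show that it is not optimal, and we bound how much better any algorithm can do. The summary below concerns centered Gaussian data, constant $\epsilon$, sufficiently small inverse-polynomial $\delta$, and $r$ at least a fixed power of $d$.

\begin{itemize}
\item \textbf{A lower bound for all algorithms.} With $d-r$ public and $n\gtrsim r$ private records, the condition number is at least $\exp\big(c\,r^{7/4}/(n\min\{d,n\}^{1/4})\big)$ in the worst case (Theorem~\ref{thm:lower}). With $0.99d$ public records, a polynomial condition number still takes $\Omega(d^{3/2}/\log d)$ private ones.

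\item \textbf{A stronger bound under equivariance.} The whitening step of PMT commutes with linear changes of coordinates. Any private algorithm with this property needs $\Omega(r^{3/2})$ private records, whatever its accuracy (Theorem~\ref{thm:equiv}).

\item \textbf{An algorithm below $r^{3/2}$.} For a universal $\theta>0$, we reach condition number $O((d/r)^{15})$ with $\tilde O(r^{3/2}\max\{r/d,r^{-1/8}\}^\theta)$ private records (Theorem~\ref{thm:upper}). When $d/r$ is a power of $d$, this is polynomially fewer than the $r$-dimensional problem needs without public data.

\item \textbf{The public sample size.} With $n=d$ private records, a polynomial condition number needs $d-\tilde O(d^{5/7})$ public records, and $d-d^{2/3+c}$ suffice for a universal $c>0$ (Corollary~\ref{cor:rates}).
\end{itemize}

Several ingredients come from earlier work. The lower bounds are fingerprinting arguments \citep{buv} in the score form of \citet{cwz}, with an integration by parts against the prior as in \citet{ph}. They use the classical radial Laplacian of a complex symmetric space \citep{helgason}. The algorithm uses propose-test-release \citep{dl}, stable weights in the manner of \citet{bhs} and \citet{issp}, and the Gaussian sampling mechanism of \citet{aktvz}. That a coordinate-dependent covariance estimator can beat every equivariant one goes back to \citet{js}, who reweight a Cholesky factor. The two main steps introduced here are the passage of a lower bound through the public records, and a recursion that turns a constant gain of Stein's type into a polynomial gain in sensitivity.

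\section{Preliminaries and Motivation}

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $T^+$ for the pseudoinverse, and $\oplus$ for block diagonal sums. We say that $S'$ is \emph{within $1\pm\eta$} of $S$ if $(1-\eta)S\preceq S'\preceq(1+\eta)S$. The letters $c$ and $C$ denote positive universal constants that may change from line to line.

\subsection{Background of Privacy}

The public records are the columns of $\Upsilon\in\R^{d\times m}$, and the private dataset is $\Xi=(\xi_1,\dots,\xi_n)$. Throughout, $r=d-m\ge1$. Two private datasets are neighbors if they differ in one record.

\begin{defn}[Differential privacy with public data]
An algorithm $\cM$ is $(\epsilon,\delta)$-DP if, for every $\Upsilon$, all neighbors $\Xi,\Xi'$ and every event $\mathcal O$,
\[
\Prb[\cM(\Upsilon,\Xi)\in\mathcal O]\le e^\epsilon\,\Prb[\cM(\Upsilon,\Xi')\in\mathcal O]+\delta .
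\]
\end{defn}

\citet{cbz} work with $\mu$-Gaussian DP, which implies $(\epsilon,\delta)$-DP with $\epsilon=\mu^2/2+\mu\sqrt{2\log(1/\delta)}$ \citep{drs}. Our lower bounds therefore apply to that notion as well. Our algorithm satisfies only $(\epsilon,\delta)$-DP.

\subsection{Problems and Motivation}

For positive definite $\Sigma$ and $M$, let $\kappa(\Sigma,M)$ be the condition number of $M^{-1/2}\Sigma M^{-1/2}$, the second moment of the transformed data.

\begin{defn}[Whitening]
An algorithm is \emph{$K$-whitening} if, for every $\Sigma\succ0$, given $m+n$ independent records from $\cN(0,\Sigma)$, it returns $M\succ0$ with $\kappa(\Sigma,M)\le K$ with probability at least $1/2$.
\end{defn}

PMT takes $M=\Upsilon\Upsilon^T/m$, which is $O(1)$-whitening for $m\ge Cd$. The error bounds of \citet{cbz} for unwhitened data grow with the averaged condition number $\bar\kappa$. Since $\kappa/d\le\bar\kappa\le\kappa$, either measure is polynomial in $d$ exactly when the other is. Our first question is the following.
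\begin{center}
\emph{How many of the $d$ public records can private records replace?}
\end{center}

Let $\pi:\R^d\to\R^r$ be a surjection whose kernel is the span of the public records. A $K$-whitening matrix $M$ for $\Sigma$ gives the $K$-whitening matrix $\pi M\pi^T$ for $\pi\Sigma\pi^T$. The projected private records are independent draws from $\cN(0,\pi\Sigma\pi^T)$, and the projected public records vanish. So our task appears to contain an $r$-dimensional task with no public data. This leads to the second question.
\begin{center}
\emph{Are $m$ public records worth more than $m$ dimensions?}
\end{center}

\section{Limits of a Singular Public Second Moment}

Both bounds in this section allow the algorithm to see the public records themselves. They hold for every sub-Gaussian class that contains the centered Gaussians. All proofs are in the appendices.

\subsection{Lower Bound for All Algorithms}

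\begin{thm}[Cost of the missing records]\label{thm:lower}
Let $r=d-m\ge C$, $0<\epsilon\le1$, $\delta\le\epsilon^2/r^3$ and $n\ge r/\epsilon^2$. Every $(\epsilon,\delta)$-DP, $K$-whitening algorithm satisfies
\[
\log K\ \ge\ c\,\frac{r^{3/2}}{\epsilon n}\Big(\frac{r}{\min\{d,n\}}\Big)^{1/4}.
\]
\end{thm}

\begin{rem}
An algorithm may ignore records, so for smaller $n$ the bound holds with $n$ replaced by $\lceil r/\epsilon^2\rceil$. For $m\le(1-\gamma)d$ the theorem gives $\log K\ge c\gamma^{7/4}d^{3/2}/(\epsilon n)$. Thus the condition $m\gtrsim d$ of PMT can be relaxed to $m\le(1-\gamma)d$ only at nearly the private sample size that suffices with no public data.
\end{rem}

The proof plants an unknown covariance of dimension about $r/2$. It then adds coordinates and public records one at a time, and hides each new public record in an unknown regression coefficient. The private records still carry information about these coefficients. The $l$-th step multiplies their information about the planted covariance by about $1+1/(2l)$. The product of these factors is about $(d/r)^{1/2}$, and the sample size scales with its square root. The growth stops once $l$ exceeds a multiple of $n$.

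\subsection{Lower Bound for Equivariant Algorithms}

Here we allow a failure symbol $\bot$, which every change of coordinates leaves fixed. An algorithm is \emph{equivariant} if $\cM(g\Upsilon,g\Xi)$ has the law of $g\,\cM(\Upsilon,\Xi)\,g^T$ for all inputs and all invertible $g$.

\begin{thm}[Cost of equivariance]\label{thm:equiv}
Let $r\ge4$, $0<\epsilon\le1$ and $\delta\le\epsilon^2/r^2$. Let $\cM$ be an equivariant $(\epsilon,\delta)$-DP algorithm whose output is $\bot$ or a positive definite matrix. If $\cM$ returns a matrix with probability at least $1/2$ on standard Gaussian records, then $n\ge c\,r^{3/2}/\epsilon$.
\end{thm}

\section{Whitening by Recursive Schur Averaging}

Subsection~\ref{sec:stat} builds a statistic that is nearly proportional to $\pi\Sigma\pi^T$ and is less sensitive than the projected sample second moment. Subsection~\ref{sec:alg} releases it privately, and Subsection~\ref{sec:theory} compares the result with the lower bounds.

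\subsection{The Averaged Second Moment}\label{sec:stat}

Let $b\ge500$ be a sufficiently large even constant, and put
\[
\Delta=d/r,\qquad J=\lfloor\log_b\min\{\Delta,r^{1/8}\}\rfloor,\qquad k_j=rb^{J-j}\quad(0\le j\le J).
\]
We project out the public records in batches. Let $\pi_0:\R^d\to\R^{k_0}$ be a surjection whose kernel is spanned by the first $d-k_0$ public records. For $j\ge1$, let $\pi_j:\R^{k_{j-1}}\to\R^{k_j}$ be a surjection whose kernel is spanned by the images, under $\pi_{j-1}\cdots\pi_0$, of the next $k_{j-1}-k_j$ records. Each map is a measurable function of the records used so far. We take $\pi=\pi_J\cdots\pi_0$ and write $\Gamma_j=\pi_j\cdots\pi_0\,\Sigma\,\pi_0^T\cdots\pi_j^T$.

For a positive definite $S$ of even dimension, split the coordinates into two halves and let
\[
\mathrm{Sch}(S)=0\oplus\big(S_{22}-S_{21}S_{11}^{-1}S_{12}\big).
\]
This is the covariance left after regression on the first half. Starting from $S_0=S\in\R^{k_0\times k_0}$, define
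\begin{equation}\label{eq:phi}
S_j=\pi_j\big(\tfrac12S_{j-1}+\mathrm{Sch}(S_{j-1})\big)\pi_j^T,\qquad \Phi(S)=S_J .
\end{equation}
With $d\Phi_S$ the derivative of $\Phi$ at $S$, the \emph{influence} of a record $x$ is
\[
\Inf_S(x)=\big\|\Phi(S)^{-1/2}\,d\Phi_S(xx^T)\,\Phi(S)^{-1/2}\big\|_F .
\]

To see the gain, take one level and whiten by the true covariance. Then $\pi_1$ is a projection onto a random subspace, and $\mathrm{Sch}$ is a fixed projector of half rank. The two terms of \eqref{eq:phi} each project to about $I/2$. A typical record changes them by $yy^T$ and $y'y'^T$, where $\|y\|^2\approx\|y'\|^2\approx r/2$ and the angle between $y$ and $y'$ is about $45^\circ$. Its influence is therefore about $r\sqrt{3/4}$, against $r$ for the projected second moment. The next lemma shows that these gains multiply.

\begin{lem}[Decay of influence]\label{lem:gain}
Let the public records be independent draws from $\cN(0,\Sigma)$, and let $r\ge C$. With probability at least $1-e^{-r/2}$ they have the following two properties.
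\begin{enumerate}
\item $\Phi(\Gamma_0)$ is within $1\pm10^{-3}$ of $\lambda\Gamma_J$ for some $\lambda\in[1/\Delta,\Delta]$.
\item For $x\sim\cN(0,\Gamma_0)$, we have $\Prb[\Inf_{\Gamma_0}(x)>C\,0.9^Jr]\le 2\cdot4^Je^{-\sqrt r}$.
\end{enumerate}
\end{lem}

The influence also varies slowly with $S$, for any linearly independent public records. Put $\eta_0=(0.9/(4b))^J$.

\begin{lem}[Stability of influence]\label{lem:stable}
If $S'$ is within $1\pm\eta_0/20$ of $S$, then for every $x$,
\[
\Inf_{S'}(x)\le2\Inf_S(x)+(0.9/b)^J\,x^TS^{-1}x .
\]
\end{lem}

\subsection{Algorithm and Privacy}\label{sec:alg}

For the rest of this section we assume
\begin{equation}\label{eq:range}
r\ge C,\qquad e^{-r^{1/8}}\le\epsilon\le1,\qquad e^{-r^{1/8}}\le\delta\le1/2 .
\end{equation}
With large constants chosen in the order $b$, $C_0$, $C_1$, and then the lower limit on $r$, set
\[
n=\Big\lceil\frac{C_10.9^Jr^{3/2}\sqrt{\log(1/\delta)}}{\epsilon}\Big\rceil,\quad
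s=\Big\lceil\frac{6\log(100/\delta)}{\epsilon}\Big\rceil,\quad
\ell=\frac{C_0k_0}{n},\quad \zeta=\frac{C_00.9^Jr}{n},\quad \rho=C_0\Delta\sqrt d .
\]
Since $b\ge500$ and $b^J\le r^{1/8}$,
\begin{equation}\label{eq:small}
\frac{s\ell}{\eta_0}\le Cr^{-7/16}b^{3J}\le Cr^{-1/16},\qquad
\frac{\sqrt{k_0/n}}{\eta_0}\le Cr^{-1/4}b^{7J/4}\le Cr^{-1/32}.
\end{equation}

To a record $\xi$ we attach $x=\pi_0\xi$, $v=\pi\xi$ and $a=\sqrt d\,\Upsilon^+\xi$. The pair $(v,a)$ determines $\xi$. For a dataset with weights $w$, define
\[
S_w=\sum_iw_ix_ix_i^T,\qquad V_w=\sum_iw_iv_iv_i^T,\qquad B_w=\Big(\sum_iw_ia_iv_i^T\Big)V_w^{-1}.
\]
We write $S_G,V_G,B_G$ for a dataset $G$ with unit weights. A dataset $G$ of size $n$ is \emph{good} if $S_G\succ0$ and each of its records satisfies
\[
x^TS_G^{-1}x\le\ell,\qquad \Inf_{S_G}(x)\le\zeta,\qquad \|a-B_Gv\|\le\rho .
\]
Let $t(\Xi)$ be the Hamming distance from $\Xi$ to the good datasets. Let $t_i(\Xi)$ be the distance to the good datasets whose $i$-th record is $\xi_i$. The distance to an empty set is infinite. The weights of $\Xi$ are
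\[
w_i=\min\{1,\max\{0,\,2-t_i(\Xi)/s\}\}.
\]

\begin{algorithm}[H]
\caption{Recursive Schur Whitening (RSW)}\label{alg}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} Public records $\Upsilon$, private dataset $\Xi$, parameters $\epsilon$ and $\delta$.
\STATE {\bfseries Test:} Return $I$ if $\Upsilon$ has rank below $m$, or if $t(\Xi)+\mathrm{Laplace}(3/\epsilon)>s/2$.
\STATE {\bfseries Weight:} Compute the weights $w$ of $\Xi$. Return $I$ if $S_w$ is singular.
\STATE {\bfseries Missing directions:} Let $M_0$ be the sample second moment of $4r$ independent draws from $\cN(0,\Phi(S_w)/n)$.
\STATE {\bfseries Gaussian mechanism:} $\hat B=B_w+\Delta^3d^{-1/2}\,ZM_0^{-1/2}$, with $Z\in\R^{m\times r}$ standard Gaussian.
\STATE {\bfseries Output:} The matrix $M$ defined by $\xi^TM^{-1}\xi=v^TM_0^{-1}v+\|a-\hat Bv\|^2$ for all $\xi$.
\end{algorithmic}
\end{algorithm}

\begin{rem}
Like PMT, the algorithm needs only $m$ and the public second moment. For Gaussian data, any $d\times m$ factor of $\Upsilon\Upsilon^T$, multiplied on the right by a uniformly random orthogonal matrix, has the law of $\Upsilon$. We do not give an efficient way to compute $t$ and $t_i$.
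\end{rem}

\begin{lem}[Sensitivity]\label{lem:sens}
Let $\Xi,\Xi'$ be neighbors with $t(\Xi),t(\Xi')\le s$ and with weights $w,w'$. Then $S_w,S_{w'}\succ0$, and
\[
\big\|\Phi(S_w)^{-1/2}\Phi(S_{w'})\Phi(S_w)^{-1/2}-I\big\|_F\le24\zeta,\qquad
\big\|(B_{w'}-B_w)V_w^{1/2}\big\|_F\le C\rho\sqrt\ell .
\]
\end{lem}

\subsection{Theoretical Analysis}\label{sec:theory}

\begin{thm}[RSW]\label{thm:upper}
Assume \eqref{eq:range}, and let $\theta=\log(10/9)/\log b$. Algorithm~\ref{alg} is $(\epsilon,\delta)$-DP and uses
\[
n\le C\,\frac{r^{3/2}\sqrt{\log(1/\delta)}}{\epsilon}\,\max\Big\{\frac rd,\ r^{-1/8}\Big\}^{\theta}
\]
private records. For every $\Sigma\succ0$, on independent records from $\cN(0,\Sigma)$, with probability at least $0.9$,
\[
\kappa(\pi\Sigma\pi^T,M_0)\le C\qquad\text{and}\qquad\kappa(\Sigma,M)\le C(d/r)^{15}.
\]
\end{thm}

Substituting into the three theorems gives the following comparison. Its second item uses Theorem~\ref{thm:equiv}, and Theorem~\ref{thm:lower} with $m=0$.

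\begin{cor}[Exchange between public and private records]\label{cor:rates}
Let $\epsilon=1$, $\delta=d^{-3}$, $K=d^{16}$ and $d\to\infty$. Fix $\alpha\in(0,1)$ and put $r=\lceil d^\alpha\rceil$.
\begin{enumerate}
\item The least private sample size $n^*$ for $K$-whitening with $d-r$ public records satisfies
\[
r^{\frac32-\min\{\frac1{10},\,\frac{1-\alpha}{4\alpha}\}-o(1)}\ \le\ n^*\ \le\ r^{\frac32-\theta\min\{\frac18,\,\frac{1-\alpha}{\alpha}\}+o(1)} .
\]
\item Equivariant algorithms for this task need $r^{3/2-o(1)}$ private records. So does every $K$-whitening algorithm in dimension $r$ without public data.
\item With $n=d$, the least public sample size $m^*$ for $K$-whitening satisfies $d^{2/3+c}\le d-m^*\le d^{5/7+o(1)}$.
\end{enumerate}
\end{cor}

\begin{rem}
The first two items do not conflict. The projection $\pi$ is itself a random function of $\Sigma$. As a result, the coordinates that $\pi$ discards carry information about $\pi\Sigma\pi^T$, and the Schur complements in \eqref{eq:phi} extract it.
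\end{rem}

\section{Conclusion}

For Gaussian data, the $d$ public records that PMT requires can be reduced only slightly unless the private sample has size close to $d^{3/2}$. In the setting of Corollary~\ref{cor:rates}, a shortfall of $r$ public records costs at least $r^{7/5-o(1)}$ private ones. It costs polynomially less than $r^{3/2}$, and only algorithms that give up equivariance obtain this saving.

Our bounds do not match. For $r\ge d^{8/9}$ both have the form $r^{3/2}(r/d)^{\vartheta}$ up to logarithms, with $\vartheta=1/4$ in the lower bound and a small unoptimized $\vartheta=\theta$ in the upper bound. We do not know the right exponent. An efficient algorithm, and one for public records that are only sub-Gaussian, also remain open.

\appendix

\section{Useful Tools}

Symbols introduced inside a proof are local to that proof.

\begin{lem}[Gaussian facts]\label{lem:gauss}
Let $G$ be a $k\times l$ standard Gaussian matrix, and let $z\sim\cN(0,I)$.
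\begin{enumerate}
\item For $k\ge l$, each of the events $\sigma_{\max}(G)>\sqrt k+\sqrt l+t$ and $\sigma_{\min}(G)<\sqrt k-\sqrt l-t$ has probability at most $e^{-t^2/2}$ \citep{vershynin}.
\item For $k\ge l+2\ge4$, we have $\E\|G^+\|\le e\sqrt k/(k-l)$ \citep[Proposition 10.2]{hmt}.
\item For fixed $Y$, we have $|z^TYz-\Tr Y|\le C(\|Y\|_F\sqrt t+\|Y\|t)$ with probability at least $1-2e^{-t}$ \citep[Hanson--Wright inequality]{vershynin}.
\item For $k\le l$ and fixed $Q\in\R^{k\times n}$ with orthonormal columns, $(Q^T(GG^T)^{-1}Q)^{-1}$ is a standard Wishart matrix with $l-k+n$ degrees of freedom \citep[Theorem 3.2.11]{muirhead}.
\end{enumerate}
\end{lem}

\begin{lem}[Random compression]\label{lem:compress}
Let $Y\in\R^{k\times k}$ be fixed, with $k\ge3$. Let $Q\in\R^{k\times l}$ have orthonormal columns and a uniformly random range. With probability at least $1-e^{-l}$,
\[
\big\|Q^TYQ-k^{-1}\Tr(Y)\,I\big\|\le C\sqrt{l/k}\,\|Y\| .
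\]
\end{lem}

\begin{proof}
The left side depends only on the range, so let $Q$ consist of $l$ columns of a uniform element of $SO(k)$. For unit vectors $u,v$, the function $u^TQ^TYQv$ is $2\|Y\|$-Lipschitz and has mean $k^{-1}\Tr(Y)\,u^Tv$. By concentration on $SO(k)$ \citep[Chapter 5]{vershynin}, it deviates from its mean by more than $t\|Y\|$ with probability at most $2e^{-ckt^2}$. Take a union bound over pairs from a $1/4$-net of size $9^l$.
\end{proof}

\begin{lem}[{\citealp[Proposition 3.11]{narayanan}}]\label{lem:fp}
Let $\epsilon\le1$ and $\delta\le1/2$. Suppose that real random variables $X,X'$ satisfy $e^{-\epsilon}\Prb[X'\in\mathcal O]-\delta\le\Prb[X\in\mathcal O]\le e^\epsilon\Prb[X'\in\mathcal O]+\delta$ for all $\mathcal O$. Then
\[
|\E X-\E X'|\le2\epsilon\,\E|X'|+2\sqrt{\delta\,\E[X^2+X'^2]} .
\]
\end{lem}

The hard instances come from complex covariance matrices. Let $\cP$ be the set of $p\times p$ Hermitian positive definite matrices of determinant one, with $p\ge2$. Give it the Riemannian metric $|\dot\Gamma|=\|\Gamma^{-1/2}\dot\Gamma\Gamma^{-1/2}\|_F$, and let $\cL$ be its Laplacian. Its dimension is $D=p^2-1$. The maps $\Gamma\mapsto g\Gamma g^*$ with $g\in SL(p,\mathbb C)$ are isometries and act transitively.

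For $Y\in\cP$, the map $A_Y(\Gamma)=\log(Y^{-1/2}\Gamma Y^{-1/2})$ is a global chart onto the traceless Hermitian matrices, and $\dist(Y,\Gamma)=\|A_Y(\Gamma)\|_F$. Let $\cL_0$ be the Euclidean Laplacian in this chart. For $A$ with eigenvalues $a_1,\dots,a_p$, put
\[
q(A)=\prod_{i<k}\frac{\sinh((a_i-a_k)/2)}{(a_i-a_k)/2},\qquad \omega=\frac{p(p^2-1)}{12}.
\]

\begin{lem}[Radial Laplacian; see \citealp{helgason}]\label{lem:radial}
In the chart $A_Y$, the volume element is $q(A)^2\,dA$, and $|\nabla\log q|\le\sqrt\omega$. If $u>0$ is smooth and depends only on the eigenvalues of $A$, then
\[
\frac{\cL(u/q)}{u/q}=\frac{\cL_0u}{u}-\omega .
\]
\end{lem}

\begin{proof}
We may take $Y=I$. At a diagonal $A$, the $(i,k)$ entry of $e^{-A/2}d(e^A)e^{-A/2}$ is $dA_{ik}$ times the $(i,k)$ factor of $q$, and the diagonal entries are unchanged. Each off-diagonal entry has two real coordinates, which gives the volume element. A function $f$ of the eigenvalues has a diagonal gradient there, so its Riemannian and Euclidean gradients agree and have the same norm. Hence $\cL f=q^{-2}\dv_0(q^2\nabla f)$, with $\dv_0$ the Euclidean divergence. For $f=u/q$ this equals $(q\cL_0u-u\cL_0q)/q^2$.

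The formula of \citet{hc} states that, for Hermitian $A,Z$ with distinct eigenvalues $a_i,z_i$,
\[
\int_{U(p)}e^{\Tr(AUZU^*)}dU=\frac{\big(\prod_{k<p}k!\big)\det(e^{a_iz_k})}{\prod_{i<k}(a_i-a_k)(z_i-z_k)} .
\]
For $z_i=(p+1)/2-i$ the determinant is of Vandermonde type, and the right side is $q(A)$. Also $\Tr Z=0$ and $\|Z\|_F^2=\omega$. Differentiating under the integral gives $\cL_0q=\omega q$ and $|\nabla q|\le\sqrt\omega\,q$.
\end{proof}

Let $\iota$ be the standard embedding of complex $p\times p$ matrices into real $2p\times2p$ matrices. Its image consists of the matrices that commute with $\mathbf J=\iota(\mathrm iI)$. Given a real $d\times d$ matrix $M\succ0$, let $R$ be the lower right $2p\times2p$ block of $M^{-1}$. Define $Y(M)\in\cP$ by
\begin{equation}\label{eq:Y}
\iota(Y(M))^{-1}\ \propto\ R+\mathbf J^TR\,\mathbf J .
\end{equation}
Suppose that the same block of $\Sigma^{-1}$ is $\iota(\Gamma)^{-1}$ with $\Gamma\in\cP$. Taking a block and averaging both preserve the order $\preceq$. So $\kappa(\Sigma,M)\le K$ implies that the eigenvalues of $Y(M)^{-1}\Gamma$ have ratios at most $K$. Their product is one, and therefore
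\begin{equation}\label{eq:dist}
\kappa(\Sigma,M)\le K\quad\Longrightarrow\quad\dist(Y(M),\Gamma)\le\sqrt p\,\log K .
\end{equation}

\section{Proofs of the Main Theorems}

\subsection{Proof of Theorem \ref{thm:lower}}

Put $p=\lfloor r/4\rfloor$ and $m_0=\min\{m,r\}$. Let $m_1=m$ if $m\le8n$, and $m_1=4n$ otherwise. Since $n\ge r$, we have $m_0\le m_1$. For a small constant $c_1\le1$, set
\[
\sigma=\max\{1,m_1/r\}^{1/4},\qquad N=\epsilon n\sigma,\qquad \tau=D/N^2,\qquad \varrho=c_1D/N .
\]
We show that $\sqrt p\log K>\varrho$. This proves the theorem, because $\sigma^4\le8\min\{d,n\}/r$.

\medskip\noindent\textbf{1. Adding coordinates and public records.}
Call a random pair $(\Sigma,\Upsilon)$ \emph{genuine} if, given $\Sigma$, the columns of $\Upsilon$ are independent draws from $\cN(0,\Sigma)$. Call it \emph{admissible} if, for every $\eta>0$, there is a random matrix $E$ independent of the pair such that $(E\Sigma E^T,E\Upsilon)$ is within $\eta$ in total variation of a genuine pair. We require $E$ to be lower triangular, with unit diagonal and with lower right block $I_{2p}$.

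We extend a pair with $\Upsilon\in\R^{k\times l}$ by $h$ coordinates and $l'$ public records. Let $U\in\R^{h\times(l'+l)}$ be standard Gaussian, and define $T\in\R^{h\times l'}$ in one of two cases:
\[
\text{(i) } l=0,\ l'\le h,\ T=U;\qquad\qquad\text{(ii) } l'=h,\ T=(UU^T)^{1/2}.
\]
Let $O$ be a uniform orthogonal matrix of size $l'+l$. Let $W\in\R^{k\times l'}$ have fresh independent $\cN(0,\Sigma)$ columns, which we call \emph{hidden vectors}. With $E(B)=\left(\begin{smallmatrix}I_h&0\\B&I_k\end{smallmatrix}\right)$, put
\begin{equation}\label{eq:extend}
\Sigma'=E(-WT^+)\,(I_h\oplus\Sigma)\,E(-WT^+)^T,\qquad \Upsilon'=(T\oplus\Upsilon)\,O .
\end{equation}

This operation preserves admissibility. First let the pair be genuine. Let $B'$ have independent $\cN(0,t^2)$ entries, and put $B=B'-WT^+$. Since $T^+T=I$,
\[
E(B')\Sigma'E(B')^T=E(B)(I\oplus\Sigma)E(B)^T,\qquad
E(B')\Upsilon'=E(B)\begin{pmatrix}T&0\\W&\Upsilon\end{pmatrix}O .
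\]
In both cases $(T\ \,0)\,O$ is standard Gaussian. Given $\Sigma$, the matrix $(W\ \,\Upsilon)\,O$ has independent $\cN(0,\Sigma)$ columns and is independent of $(T,O)$. So the displayed pair would be genuine if $B$ were independent of everything else. Replacing $B$ by $B'$ achieves this, and it changes the joint law by at most $\E\min\{1,\|WT^+\|_F/t\}$, which tends to zero as $t\to\infty$. For an admissible pair, apply this argument to the nearby genuine pair. This suffices because the extension of $(E\Sigma E^T,E\Upsilon)$ has the law of $(\Sigma',\Upsilon')$ transformed by $I\oplus E$.

\medskip\noindent\textbf{2. The hard instance.}
Let $\Gamma=e^A$, where $A$ is Gaussian with covariance $\tau I$ on the traceless Hermitian matrices. Start from the covariance $\iota(\Gamma)$ with no public records, and extend it in three stages.
\begin{enumerate}
\item[(a)] Apply case (i) with $l'=m_0$ and $h=m_0+r-2p$.
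\item[(b)] For $l=m_0,\dots,m_1-1$, apply case (ii) with $h=1$. Here $T$ is a scalar $\chi_l$, and $\chi_l^2$ is chi-squared with $l+1$ degrees of freedom. This stage is empty unless $m_0=r$.
\item[(c)] If $m>m_1$, apply case (ii) with $h=m-m_1>4n$.
\end{enumerate}
The result is an admissible pair in dimension $d$ with $m$ public records. Take $\eta=0.01$, and run the algorithm on the records multiplied by $E$. It succeeds with probability at least $0.49$. The lower right block of the inverse covariance stays equal to $\iota(\Gamma)^{-1}$ throughout. By \eqref{eq:dist}, the matrix $Y=Y(M)$ satisfies $\dist(Y,\Gamma)\le\sqrt p\log K$ with probability at least $0.49$.

Let $\Sigma_1$ be the covariance after stage (b). In stage (c), the private records have the form $(u_i,\,x_i-WT^{-1}u_i)$, with independent $u_i\sim\cN(0,I_h)$ and $x_i\sim\cN(0,\Sigma_1)$. Condition on $\Sigma_1$, $T$ and $\mathbf u=(u_1,\dots,u_n)$, and average over this last $W$. The second components are then jointly Gaussian with covariance $\Lambda\otimes\Sigma_1$, where
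\[
\Lambda=I_n+\mathbf u^T(UU^T)^{-1}\mathbf u .
\]
If stage (c) is empty, take $\Lambda=I_n$. For large $r$, the following hold together with probability at least $0.9$:
\begin{equation}\label{eq:regular}
\|T^+\|^2\le C/r\ \text{ in (a)},\qquad \chi_l^2\ge l-l^{2/3}\ \text{ in (b)},\qquad \lambda_{\max}(\Lambda)\le C\lambda_{\min}(\Lambda).
\end{equation}
The first bound follows from Lemma~\ref{lem:gauss}(1), since $m_0+r/2\le h\le2r$. The second follows from a union bound. For the third, write $\mathbf u=Q(\mathbf u^T\mathbf u)^{1/2}$. The matrix $\mathbf u^T\mathbf u$ is well conditioned because $h>4n$. So is $Q^T(UU^T)^{-1}Q$, by Lemma~\ref{lem:gauss}(4) with $5n$ degrees of freedom.

Fix $E$, $\mathbf u$ and all the $T$'s and $O$'s so that \eqref{eq:regular} holds and
\begin{equation}\label{eq:success}
\Prb[\dist(Y,\Gamma)\le\sqrt p\log K]\ge1/3 .
\end{equation}
This does not change the law of $\Gamma$, nor the conditional Gaussian laws of the hidden vectors. By \eqref{eq:extend}, it fixes the public records. Rescale the second components so that $\lambda_{\min}(\Lambda)=1$. They then have the law of $x_i+\mu_i$, where
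\[
(\mu_1,\dots,\mu_n)=W'(\Lambda-I)^{1/2}
\]
and $W'$ consists of $n$ further hidden vectors with law $\cN(0,\Sigma_1)$.

Let $\Theta$ collect $\Gamma$, the hidden vectors of stages (a) and (b), and $W'$. Given $\Theta$, the records $x_i+\mu_i\sim\cN(\mu_i,\Sigma_1)$ are independent. The output $Y$ is an $(\epsilon,\delta)$-DP function of them.

\medskip\noindent\textbf{3. Moving the hidden vectors.}
We lift a velocity $\dot\Gamma$ to a velocity of $\Theta$, in the order of construction. A hidden vector $w$ with conditional law $\cN(0,\Sigma)$ receives the velocity
\[
\dot w=\tfrac12\dot\Sigma\Sigma^{-1}w .
\]
Let $\varphi$ be the density of this law. Both $\dot\varphi/\varphi$, at fixed $w$, and $-\dv_w(\varphi\dot w)/\varphi$ equal
\[
\tfrac12w^T\Sigma^{-1}\dot\Sigma\Sigma^{-1}w-\tfrac12\Tr(\Sigma^{-1}\dot\Sigma).
\]
So the hidden vectors contribute nothing to the divergence. Precisely, let $f^2$ be the density of $\Gamma$ with respect to volume, and put $\dv_fV=f^{-2}\dv(f^2V)$. For a smooth compactly supported vector field $V$ on $\cP$ with lift $\tilde V$,
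\begin{equation}\label{eq:parts}
\E[\tilde VF(\Theta)]=-\E[F(\Theta)\dv_fV] .
\end{equation}
This holds for smooth $F$ that, with its first derivatives, grows at most polynomially in the hidden vectors. The likelihood of fixed private records is such a function, since $\det\Sigma_1=1$ and $\Sigma_1^{-1}$ is polynomial in the hidden vectors.

We compute the lift in whitened coordinates. Factor each covariance as $LL^T$, starting from $L=\iota(\Gamma^{1/2})$ and continuing with $L'=E(-WT^+)(I\oplus L)$. The matrices $G=L^{-1}W$ are standard Gaussian, and they are independent of each other and of $\Gamma$. Put $H=L^{-1}\dot\Sigma L^{-T}$. Then $\dot W=\frac12LHG$, and differentiating \eqref{eq:extend} gives
\begin{equation}\label{eq:lift}
H'=\begin{pmatrix}0&-\frac12(HGT^+)^T\\[2pt]-\frac12HGT^+&H\end{pmatrix}.
\end{equation}
Let $\cH$ be the linear map that sends $\dot\Gamma$ to the matrix $H$ obtained after stage (b).

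\medskip\noindent\textbf{4. The size of the lift.}
We claim that $\cH=\cH_1-\cH_2$, where
\begin{equation}\label{eq:split}
\E\|\cH_1\|^2\le C\sigma^2,\qquad \E\|\cH_2\|_F^2\le Cr\sigma^2 .
\end{equation}
These are the operator and Hilbert--Schmidt norms of linear maps. In whitened coordinates the maps depend only on the matrices $G$, so their norms are independent of $\Gamma$.

Let $H_0$ be the velocity after stage (a). By \eqref{eq:lift}, $\|H_0\|_F\le\beta|\dot\Gamma|$ with $\beta^2=2+\|GT^+\|^2$. By \eqref{eq:regular}, $\E\beta^2\le C$. If stage (b) is empty, take $\cH_2=0$.

Otherwise let $g_l$ be the Gaussian vector $G$ of step $l$, and define
\[
\cK_r=I_{2r},\qquad \cK_{l+1}=\begin{pmatrix}-g_l^T/(2\chi_l)\\ I\end{pmatrix}\cK_l,\qquad P_l=\cK_lH_0\cK_l^T .
\]
We take $\cH_1\dot\Gamma=P_{m_1}$. By \eqref{eq:regular}, for large $r$,
\begin{equation}\label{eq:chi}
\chi_l^2\ge l/2,\qquad \sum_{l=l_1}^{l_2-1}\chi_l^{-2}\le1+\log(l_2/l_1).
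\end{equation}

\smallskip\noindent\textbf{4.1 Bound on $\cH_1$.}
For a fixed unit vector $y$, we have $\|\cK_{l+1}y\|^2=\|\cK_ly\|^2\big(1+\gamma_l^2/(4\chi_l^2)\big)$ with independent standard normal $\gamma_l$. Use $1+x\le e^x$ and then $-\log(1-x)\le x+x^2$ for $x\le1/2$. This gives
\[
\E\|\cK_ly\|^r\le\prod_{j=r}^{l-1}\Big(1-\frac r{4\chi_j^2}\Big)^{-1/2}
\le\exp\sum_{j=r}^{l-1}\Big(\frac r{8\chi_j^2}+\frac{r^2}{32\chi_j^4}\Big)\le C^r(l/r)^{r/8}.
\]
A $1/2$-net of the sphere has at most $5^{2r}$ points, so the same bound holds for $\E\|\cK_l\|^r$ with a larger $C$. Hence $\E\|\cK_l\|^4\le C(l/r)^{1/2}$. Since $\|\cH_1\|\le\beta\|\cK_{m_1}\|^2$ and the two factors are independent, the first bound in \eqref{eq:split} follows.

\smallskip\noindent\textbf{4.2 Bound on $\cH_2$.}
The matrix $P_{l+1}$ is obtained from $P_l$ by the rule \eqref{eq:lift}, except that its corner entry is $g_l^TP_lg_l/(4\chi_l^2)$. Let $X_l$ be $P_l$ minus the true velocity. Then $X_r=0$ and
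\[
\|X_{l+1}\|_F^2=\|X_l\|_F^2+\frac{\|X_lg_l\|^2}{2\chi_l^2}+\frac{(g_l^TP_lg_l)^2}{16\chi_l^4}.
\]
The last numerator has conditional mean $2\|P_l\|_F^2+(\Tr P_l)^2$, and $\Tr P_l=\langle H_0,\cK_l^T\cK_l\rangle$. Summed over an orthonormal basis of velocities $\dot\Gamma$, this mean is at most $(2D+2r)\beta^2\|\cK_l\|^4$. So the sum $e_l$ of $\E\|X_l\|_F^2$ over the basis satisfies
\[
e_{l+1}\le\Big(1+\frac1{2\chi_l^2}\Big)e_l+\frac{Cr^2}{l^2}\Big(\frac lr\Big)^{1/2}.
\]
By \eqref{eq:chi},
\[
e_{m_1}\le C\sum_{l\ge r}(m_1/l)^{1/2}\,r^2l^{-2}\,(l/r)^{1/2}\le Cr\sigma^2 .
\]
This proves \eqref{eq:split}.

\medskip\noindent\textbf{5. Accuracy forces correlation with the scores.}
Let $L$ be the factor of $\Sigma_1$, and put $z_i=L^{-1}x_i$ and $\bar\mu_i=L^{-1}\mu_i$. Along the lift of $\dot\Gamma$, the log-likelihood of record $i$ has derivative $\langle\cH\dot\Gamma,s_i\rangle$, where
\[
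s_i=\tfrac12(z_iz_i^T-I)+\tfrac14(z_i\bar\mu_i^T+\bar\mu_iz_i^T).
\]
Given $\Theta$, the $s_i$ are independent and centered. For symmetric $H$,
\begin{equation}\label{eq:var}
\sum_i\E[\langle H,s_i\rangle^2\mid\Theta]=\sum_i\big(\tfrac12\|H\|_F^2+\tfrac14\|H\bar\mu_i\|^2\big)\le\nu\|H\|_F^2,
\end{equation}
where $\nu=n+\|(\bar\mu_1,\dots,\bar\mu_n)\|^2$. This variable is independent of $\Gamma$ and of the earlier matrices $G$. We have $\E\nu\le Cn$, because $\|\Lambda\|\le C$ and $\Sigma_1$ has dimension $m_1+r\le9n$.

By Lemma~\ref{lem:radial}, $f\propto e^{-\|A\|_F^2/(4\tau)}/q(A)$. For $Y\in\cP$, define
\[
\psi_Y=\frac{(\varrho^2+\|A_Y\|_F^2)^{-(D-2)/2}}{q(A_Y)},\qquad V_Y=\nabla\log(\psi_Y/f).
\]
The numerator of $\psi_Y$ is the Aubin--Talenti function. Lemma~\ref{lem:radial} gives
\[
\frac{\cL\psi_Y}{\psi_Y}=-\frac{D(D-2)\varrho^2}{(\varrho^2+\dist(Y,\Gamma)^2)^2}-\omega,\qquad
\frac{\cL f}{f}=\frac{\|A\|_F^2}{4\tau^2}-\frac D{2\tau}-\omega ,
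\]
and
\[
|V_Y|\le\bar V:=2\sqrt\omega+\frac D{2\varrho}+\frac{\|A\|_F}{2\tau}.
\]
Expanding the divergence shows that
\begin{equation}\label{eq:div}
\dv_fV_Y=\frac{\cL\psi_Y}{\psi_Y}-\frac{\cL f}f-|V_Y|^2,
\end{equation}
so the two terms $\omega$ cancel.

Apply \eqref{eq:parts} to a cutoff of $V_Y$, with $Y$ fixed and $F$ the likelihood of fixed records. Then integrate over the output and the records. We remove the cutoff by dominated convergence, using cutoffs with uniformly bounded gradients and the bound $\bar V$. Since $\E\|A\|_F^2=\tau D$, we obtain
\begin{equation}\label{eq:corr}
\E\sum_i\langle\cH V_Y,s_i\rangle\ \ge\ \E|V_Y|^2+\frac{D(D-2)}{4\varrho^2}\,\Prb[\dist(Y,\Gamma)\le\varrho]-\frac D{4\tau}.
\end{equation}

\medskip\noindent\textbf{6. Privacy limits this correlation.}
Put $\mathsf v=(\E|V_Y|^2)^{1/2}$. For the part $\cH_2$ we do not use privacy. By Cauchy--Schwarz, \eqref{eq:var}, \eqref{eq:split} and $n\ge r/\epsilon^2$,
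\[
\Big|\E\Big\langle V_Y,\cH_2^*\sum_is_i\Big\rangle\Big|\le\mathsf v\,\big(\E\nu\,\E\|\cH_2\|_F^2\big)^{1/2}\le C\sqrt{nr}\,\sigma\mathsf v\le CN\mathsf v .
\]

For $\cH_1$, let $Y_i$ be the output when record $i$ is resampled given $\Theta$. Put $X_i=\langle\cH_1V_Y,s_i\rangle$ and $X_i'=\langle\cH_1V_{Y_i},s_i\rangle$. By privacy, this pair satisfies the hypothesis of Lemma~\ref{lem:fp}. Given $\Theta$, the output $Y_i$ is independent of $s_i$ and has the law of $Y$. Therefore $\E X_i'=0$, and \eqref{eq:var} gives
\[
\sum_i\E|X_i'|\le\E\big[\sqrt{n\nu}\,\|\cH_1\|\,|V_Y|\big]\le Cn\sigma\mathsf v .
\]
Both $|X_i|$ and $|X_i'|$ are at most $\bar V|\cH_1^*s_i|$, so
\[
\sum_i\E[X_i^2+X_i'^2]\le2D\,\E\bar V^2\,\E\nu\,\E\|\cH_1\|^2\le CDn\sigma^2\,\E\bar V^2 .
\]
Lemma~\ref{lem:fp} now yields
\[
\sum_i\E X_i\le CN\mathsf v+Cn\sigma\sqrt{\delta D\,\E\bar V^2}.
\]
We have $(\E\bar V^2)^{1/2}\le C(r^{3/2}+N/c_1)$, $\sqrt{\delta D}\le\epsilon/\sqrt r$ and $N\ge r$. So the last term is at most $CN^2/c_1$.

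\medskip\noindent\textbf{7. Conclusion.}
Insert these bounds in \eqref{eq:corr}, and use $CN\mathsf v-\mathsf v^2\le C^2N^2/4$ and $D/\tau=N^2$. This gives
\[
\frac{D-2}{4D}\,\frac{N^2}{c_1^2}\,\Prb[\dist(Y,\Gamma)\le\varrho]\le\frac{CN^2}{c_1},
\]
with $C$ independent of $c_1$. For small $c_1$ the probability is at most $1/4$. By \eqref{eq:success}, $\sqrt p\log K>\varrho$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:equiv}}

\noindent\textbf{1. Reduction.}
Put $p=\lfloor r/2\rfloor$. Fix $\Upsilon$ for which the algorithm returns a matrix with probability at least $1/2$ on standard Gaussian private records. By equivariance under rotations, we may assume that the last $2p$ rows of $\Upsilon$ vanish. Draw the private records from $\cN(0,I\oplus\iota(\Gamma))$, with $\Gamma\in\cP$. Let $Y=Y(M)$ as in \eqref{eq:Y}, and let $Y=\bot$ on failure.

For $g\in SL(p,\mathbb C)$, the matrix $I\oplus\iota(g)$ fixes $\Upsilon$. So the law of $Y$ under $g\Gamma g^*$ is the law of $gYg^*$ under $\Gamma$. In particular, $\Prb_\Gamma[Y\ne\bot]\ge1/2$ for every $\Gamma$.

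\medskip\noindent\textbf{2. An invariant field.}
Put $V_Y=-\nabla\log q(A_Y)$ and $V_\bot=0$. For $Y\ne\bot$, Lemma~\ref{lem:radial} with $u=1$ gives $|V_Y|\le\sqrt\omega$ and $\dv V_Y=-\omega-|V_Y|^2$. Hence $\E_\Gamma\dv V_Y\le-\omega/2$.

The field $\Gamma\mapsto\E_\Gamma V_Y(\Gamma)$ is invariant under $SL(p,\mathbb C)$. Its value at $I$ is traceless and commutes with $SU(p)$, so the field is zero. Let $s_i$ be the gradient in $\Gamma$ of the log-likelihood of record $i$. For every smooth compactly supported $\phi$, integration by parts gives
\begin{equation}\label{eq:weak}
\int\phi\ \E_\Gamma\Big[\sum_i\langle V_Y,s_i\rangle+\dv V_Y\Big]\,d\mathrm{vol}=-\int\langle\nabla\phi,\E_\Gamma V_Y\rangle\,d\mathrm{vol}=0 .
\end{equation}

\medskip\noindent\textbf{3. Privacy.}
Each $s_i$ is centered, and $\E\langle\dot\Gamma,s_i\rangle^2=|\dot\Gamma|^2$. Resample record $i$ and apply Lemma~\ref{lem:fp}. For every $\Gamma$ we get
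\[
\E_\Gamma\langle V_Y,s_i\rangle\le2\epsilon\sqrt\omega+2\sqrt{2\delta D\omega}\le4\epsilon\sqrt\omega .
\]
Taking a nonzero $\phi\ge0$ in \eqref{eq:weak} gives $4\epsilon n\sqrt\omega\ge\omega/2$. Hence $\epsilon n\ge\sqrt\omega/8\ge cr^{3/2}$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:upper}}

The bound on $n$ follows from $0.9^J=b^{-J\theta}$ and the definition of $J$.

\medskip\noindent\textbf{1. Privacy.}
Fix $\Upsilon$ of rank $m$ and neighbors $\Xi,\Xi'$. The function $t$ has sensitivity one. If $t$ exceeds $s$ on one dataset, it is at least $s$ on both. Both runs then return $I$ with probability at least $1-\delta$, which suffices.

Otherwise Lemma~\ref{lem:sens} applies. The output is a function of three releases: the noisy test statistic, the $4r$ draws, and $\hat B$. It suffices to show that their joint privacy loss under $\Xi$ is at most $\epsilon$ with probability at least $1-\delta$. The loss of the first release is at most $\epsilon/3$.

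For the second, let $1+e_1,\dots,1+e_r$ be the eigenvalues of $\Phi(S_{w'})^{-1}\Phi(S_w)$. Lemma~\ref{lem:sens}, with the datasets exchanged, gives $\|e\|\le24\zeta$. The loss has the law of
\[
\frac12\sum_{k=1}^{4r}\sum_{i=1}^r\big(e_i\gamma_{ki}^2-\log(1+e_i)\big),
\]
with independent standard normal $\gamma_{ki}$. Its mean is at most $2r\|e\|^2$. Since $\log(1/\delta)\le r$, Lemma~\ref{lem:gauss}(3) shows that it exceeds its mean by more than $C\zeta\sqrt{r\log(1/\delta)}$ with probability at most $\delta/3$. We have $\zeta\sqrt{r\log(1/\delta)}\le C_0\epsilon/C_1$. So for large $C_1$, the loss is at most $\epsilon/3$ outside this event.

For the third, $\mathrm{Sch}(S)\preceq S$ gives $\Phi(S_w)\preceq1.5^JV_w$. By Lemma~\ref{lem:gauss}(1), $M_0\preceq4\Phi(S_w)/n$ except with probability $e^{-r/2}\le\delta/3$. For such an $M_0$, the release is a Gaussian mechanism. Its shift, divided by the noise level, is
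\[
\frac{\|(B_{w'}-B_w)M_0^{1/2}\|_F}{\Delta^3d^{-1/2}}\le\frac{C\rho\sqrt{1.5^J\ell d/n}}{\Delta^3}
\le\frac{Cr^{3/2}\,1.5^{J/2}}{n\sqrt\Delta}\le\frac{C\,0.9^Jr^{3/2}}n\le\frac{C\epsilon}{C_1\sqrt{\log(1/\delta)}} .
\]
Here we used $k_0\le d$ and $b^J\le\Delta$, and $C$ does not depend on $C_1$. So this loss is at most $\epsilon/3$, except with probability $\delta/3$.

\medskip\noindent\textbf{2. Gaussian data are good.}
Given $\Upsilon$, we have $v\sim\cN(0,\Gamma_J)$. Restricting the Gaussian density to the fibers of $\pi$ shows that, for some matrix $B^*$,
\[
a\mid v\ \sim\ \cN(B^*v,\Omega),\qquad \Omega=d\,(\Upsilon^T\Sigma^{-1}\Upsilon)^{-1}.
\]
The matrix $\Sigma^{-1/2}\Upsilon$ is standard Gaussian. By Lemma~\ref{lem:gauss}(1) and (2), $I/9\preceq\Omega\preceq C\Delta^2I$ with probability at least $0.99$. Fix $\Upsilon$ satisfying this bound and Lemma~\ref{lem:gain}.

By \eqref{eq:range}, $\log n\le Cr^{1/8}$. So the following hold with probability tending to one as $r\to\infty$.
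\begin{itemize}
\item $S_\Xi$ is within $1\pm C\sqrt{k_0/n}$ of $n\Gamma_0$.
\item Every record has $x_i^T\Gamma_0^{-1}x_i\le2k_0$ and $\Inf_{\Gamma_0}(x_i)\le C\,0.9^Jr$.
\item Every record has $\|a_i-B_\Xi v_i\|\le C\Delta\sqrt d$. Indeed, given $v_1,\dots,v_n$, a least-squares residual is a centered Gaussian with covariance at most $\Omega$.
\end{itemize}
By homogeneity, $\Inf_{n\Gamma_0}=\Inf_{\Gamma_0}/n$. Hence \eqref{eq:small} and Lemma~\ref{lem:stable} give $\Inf_{S_\Xi}(x_i)\le C\,0.9^Jr/n$. For large $C_0$, the dataset $\Xi$ is good. All its weights are then one, and the test passes with probability at least $0.99$.

\medskip\noindent\textbf{3. Accuracy.}
The map $\Phi$ is monotone and homogeneous (Appendix~\ref{app:lemmas}). So Lemmas~\ref{lem:gain} and \ref{lem:gauss}(1) give $c\lambda\Gamma_J\preceq M_0\preceq C\lambda\Gamma_J$ with probability tending to one. This is the first claim.

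Given $v_1,\dots,v_n$, the matrix $\Omega^{-1/2}(B_\Xi-B^*)V_\Xi^{1/2}$ is standard Gaussian. Therefore, with probability tending to one,
\[
\|(\hat B-B^*)\Gamma_J^{1/2}\|\le C\Delta\sqrt{d/n}+C\Delta^3\lambda^{-1/2}\le C\Delta^{7/2}.
\]
Compare the output with the identity
\[
\xi^T\Sigma^{-1}\xi=v^T\Gamma_J^{-1}v+(a-B^*v)^T\Omega^{-1}(a-B^*v).
\]
The triangle inequality gives $M^{-1}\preceq C\Delta^7\Sigma^{-1}$ and $\Sigma^{-1}\preceq C\Delta^8M^{-1}$. Hence $\kappa(\Sigma,M)\le C\Delta^{15}$. \hfill$\square$

\section{Proofs of Lemmas}\label{app:lemmas}

We first record the structure of $\Phi$. For every $y$, the value $y^T\mathrm{Sch}(S)y$ is the minimum of $u^TSu$ over the $u$ that agree with $y$ on the second half of the coordinates. So $\mathrm{Sch}$ is monotone and homogeneous, and $\mathrm{Sch}(S)\preceq S$. Each map $S\mapsto S_j$ is then monotone and homogeneous too. Put
\[
R(S)=\mathrm{Sch}(S)S^{-1}=\begin{pmatrix}0&0\\-S_{21}S_{11}^{-1}&I\end{pmatrix}.
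\]
Direct differentiation gives $d\,\mathrm{Sch}_S(X)=R(S)XR(S)^T$. The matrix $S^{-1/2}R(S)S^{1/2}$ is an orthogonal projector of half rank. Define
\[
\Pi_j=S_{j-1}^{-1/2}R(S_{j-1})S_{j-1}^{1/2},\qquad W_j=S_j^{-1/2}\pi_jS_{j-1}^{1/2},\qquad D_{j,0}=I/\sqrt2,\qquad D_{j,1}=\Pi_j .
\]
By \eqref{eq:phi}, $W_j(\frac12I+\Pi_j)W_j^T=I$. Hence $\|W_j\|\le\sqrt2$ and $\|W_jD_{j,0}\|,\|W_jD_{j,1}\|\le1$. For $\alpha\in\{0,1\}^J$, let
\[
F_\alpha=(W_JD_{J,\alpha_J})\cdots(W_1D_{1,\alpha_1}).
\]
By the chain rule, with $z=S^{-1/2}x$,
\begin{equation}\label{eq:inf}
\Inf_S(x)^2=\Big\|\sum_\alpha F_\alpha zz^TF_\alpha^T\Big\|_F^2=\sum_{\alpha,\beta}\big(z^TF_\alpha^TF_\beta z\big)^2 .
\end{equation}

\subsection{Proof of Lemma \ref{lem:gain}}

Take $S=\Gamma_0$ and $\gamma=10^{-3}$, and write $\overline{\Tr}$ for the trace divided by the dimension. Put
\[
\Lambda_j=\Gamma_j^{-1/2}S_j^{1/2},\qquad Q_j^T=\Gamma_j^{-1/2}\pi_j\Gamma_{j-1}^{1/2},\qquad\text{so that}\qquad W_j=\Lambda_j^{-1}Q_j^T\Lambda_{j-1}.
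\]
The matrix $Q_j$ has orthonormal columns. Given the earlier batches, the kernel of $Q_j^T$ is spanned by independent standard Gaussian vectors. So the range of $Q_j$ is uniformly random.

\medskip\noindent\textbf{1. The distortion stays small.}
We show by induction that $\Lambda_j\Lambda_j^T$ is within $1\pm\gamma$ of $\lambda_jI$ for a scalar $\lambda_j$, starting from $\lambda_0=1$. Assume this for $j-1$, and let $Y$ be determined by the earlier batches. For large $b$, Lemma~\ref{lem:compress} gives, except with probability $e^{-r}$,
\begin{equation}\label{eq:step}
\big\|Q_j^T\Lambda_{j-1}Y\Lambda_{j-1}^TQ_j-\overline{\Tr}(\Lambda_{j-1}Y\Lambda_{j-1}^T)\,I\big\|\le\tfrac\gamma2\lambda_{j-1}\|Y\| .
\end{equation}
For $Y=\frac12I+\Pi_j$, the first matrix on the left is $\Lambda_j\Lambda_j^T$. This $Y$ is positive, with $\overline{\Tr}\,Y=1$ and $\|Y\|=3/2$. So the induction continues with $\lambda_j=\overline{\Tr}(\Lambda_{j-1}Y\Lambda_{j-1}^T)$, and $\lambda_j/\lambda_{j-1}\in[1-\gamma,1+\gamma]$. Since $b^J\le\Delta$, this proves the first property.

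\medskip\noindent\textbf{2. The overlaps multiply.}
Fix $\alpha$ and $\beta$. Put $X_0=I$ and $X_j=W_jY_jW_j^T$, where $Y_j=D_{j,\alpha_j}X_{j-1}D_{j,\beta_j}$. Then $X_J=F_\alpha F_\beta^T$. Because $\Pi_j$ has half rank,
\[
|\overline{\Tr}\,Y_j|\le t_j\|X_{j-1}\|,\qquad t_j=\begin{cases}1/2,&\alpha_j=\beta_j,\\ 1/\sqrt8,&\alpha_j\ne\beta_j.\end{cases}
\]
By Step 1, $\overline{\Tr}(\Lambda_{j-1}Y_j\Lambda_{j-1}^T)$ differs from $\lambda_{j-1}\overline{\Tr}\,Y_j$ by at most $\gamma\lambda_{j-1}\|Y_j\|$. Also $\|\Lambda_j^{-1}\|^2\le(1-\gamma)^{-2}/\lambda_{j-1}$. Applying \eqref{eq:step} to $Y_j$ gives
\[
\|X_j\|\le\frac{t_j+2\gamma}{(1-\gamma)^2}\,\|X_{j-1}\| .
\]
The factor is at most $0.51$ if $\alpha_j=\beta_j$, and at most $0.36$ otherwise. Therefore
\[
\sum_{\alpha,\beta}\|F_\alpha F_\beta^T\|^2\le\big(2\cdot0.51^2+2\cdot0.36^2\big)^J\le0.81^J .
\]
We have used \eqref{eq:step} at most $J(1+4^J)$ times, so the total failure probability is at most $e^{-r/2}$.

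\medskip\noindent\textbf{3. A Gaussian record.}
Each $F_\alpha^TF_\beta$ has rank at most $r$ and norm at most one. Its trace is at most $r\|F_\alpha F_\beta^T\|$ in absolute value. Apply Lemma~\ref{lem:gauss}(3) with $t=\sqrt r$ to the $4^J$ terms of \eqref{eq:inf}. Except with probability $2\cdot4^Je^{-\sqrt r}$,
\[
\Inf_{\Gamma_0}(x)\le0.9^Jr+C\,2^Jr^{3/4}\le C\,0.9^Jr,
\]
because $(2/0.9)^J\le b^J\le r^{1/8}$. \hfill$\square$

\subsection{Proof of Lemma \ref{lem:stable}}

Put $\eta=\eta_0/20$, so that $\eta\le1/20$ and $\eta J\le1/20$. By monotonicity and homogeneity, each $S_j'$ is within $1\pm\eta$ of $S_j$. We claim that, for $j<J$,
\[
\big\|S_j^{-1/2}\big(R(S_j')-R(S_j)\big)S_j^{1/2}\big\|\le\frac\eta{1-\eta}.
\]
Indeed, $R(LSL^T)=LR(S)L^{-1}$ for invertible lower triangular $L$, so we may assume $S_j=I$. The left side is then $\|(S_j')_{21}(S_j')_{11}^{-1}\|$, and the claim follows.

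Now expand $\Phi(S)^{-1/2}d\Phi_{S'}(xx^T)\Phi(S)^{-1/2}$ as in \eqref{eq:inf}, whitening by the unprimed matrices. Each factor of $F_\alpha$ changes by at most $\sqrt2\,\eta/(1-\eta)\le2\eta$. So $F_\alpha$ changes by at most $(1+2\eta)^J-1\le3\eta J$. Each of the $2^J$ rank-one terms then changes by at most $7\eta J\|z\|^2$ in Frobenius norm. Whitening by $\Phi(S')$ instead of $\Phi(S)$ costs a factor of at most $1/(1-\eta)\le2$. Hence
\[
\Inf_{S'}(x)\le2\Inf_S(x)+14\,\eta J2^J\|z\|^2\le2\Inf_S(x)+(0.9/b)^J\|z\|^2 .
\]
\hfill$\square$

\subsection{Proof of Lemma \ref{lem:sens}}

Call a record \emph{active} if it has positive weight in $\Xi$ or in $\Xi'$. Let $\mathcal G$ be the set of good datasets within distance $2s+1$ of $\Xi$. Every active record belongs to a member of $\mathcal G$. By \eqref{eq:small}, we may take $s\ell/\eta_0$ as small as we like.

\medskip\noindent\textbf{1. The weights move little.}
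If $G$ is a good dataset nearest to $\Xi$, then $w_i=1$ wherever $\Xi$ and $G$ agree. So at most $s$ weights of $\Xi$ differ from one, and the same holds for $\Xi'$. At an index where $\Xi$ and $\Xi'$ agree, $t_i$ changes by at most one, so $|w_i-w_i'|\le1/s$. The exchanged record and its replacement contribute at most two more. The total change of weight is therefore at most $4$.

\medskip\noindent\textbf{2. All the second moments are close.}
Two datasets $G,G'\in\mathcal G$ differ in at most $6s$ positions. Their common part $G_0$ satisfies $(1-6s\ell)S_G\preceq S_{G_0}\preceq S_G$, and likewise for $G'$. So the matrices $S_G$, $G\in\mathcal G$, are within $1\pm Cs\ell$ of each other. In particular, every active record has $x^TS_G^{-1}x\le2\ell$ for all $G\in\mathcal G$.

For $G$ nearest to $\Xi$, the difference $S_w-S_G$ is a sum of at most $2s$ terms $xx^T$ with this leverage bound and with coefficients in $[-1,1]$. The same holds for $\Xi'$. Hence every matrix $S(u)=(1-u)S_w+uS_{w'}$, $0\le u\le1$, is within $1\pm Cs\ell$ of every $S_G$ with $G\in\mathcal G$. In particular it is positive definite.

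\medskip\noindent\textbf{3. The first bound.}
Apply Lemma~\ref{lem:stable} to an active record and a member of $\mathcal G$ that contains it. This gives
\[
\Inf_{S(u)}(x)\le2\zeta+(0.9/b)^J\ell=3\zeta .
\]
By Step 1, the derivative of $\Phi(S(u))$, whitened by $\Phi(S(u))$, has Frobenius norm at most $12\zeta$. Since $\Phi(S(u))\preceq2\Phi(S_w)$, integrating over $u$ gives the bound $24\zeta$.

\medskip\noindent\textbf{4. The second bound.}
For two weightings $\bar w,\bar w'$ of a common list of records, the normal equations give
\begin{equation}\label{eq:ols}
B_{\bar w'}-B_{\bar w}=\sum_i(\bar w_i'-\bar w_i)\,(a_i-B_{\bar w}v_i)\,v_i^TV_{\bar w'}^{-1}.
\end{equation}
The vector $v$ is a linear image of $x$. So Step 2 applies to the matrices $V$ as well, and $v^TV^{-1}v\le C\ell$ for all the records and matrices in question.

Apply \eqref{eq:ols} from $G$ to $G_0$, and from $G'$ to $G_0$. This gives $\|(B_G-B_{G'})V_w^{1/2}\|_F\le Cs\rho\sqrt\ell$ for all $G,G'\in\mathcal G$. So every active record has residual at most $\rho(1+Cs\ell)$ under every $B_G$. Next apply \eqref{eq:ols} from the good dataset nearest to $\Xi$ to the weights $w$. It shows that every active record has residual at most $\rho(1+Cs\ell)\le2\rho$ under $B_w$. Finally, apply \eqref{eq:ols} from $w$ to $w'$. By Step 1, $\|(B_{w'}-B_w)V_w^{1/2}\|_F\le C\rho\sqrt\ell$. \hfill$\square$

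\end{document}
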